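# The strong CHIP under pointwise bounds in $L^1$ and conditional moment equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the systems of linear equations for which Lagrange duality remains valid under two-sided pointwise bounds in $L^1$. The model problem is

$$(P_f)\qquad \min\{f(x)\mid l\le x\le u,\ Ax=b\},$$

where $x\in L^1$ of a standard probability space, $f$ is continuous and convex, and $A$ is a bounded linear map with closed range, possibly of infinite rank. We show that the Slater condition $l<x_0<u$, $Ax_0=b$, implies the strong conical hull intersection property (CHIP) for all $l,u,b$ if and only if the equations are equivalent to finitely many ordinary moment equations together with finitely many conditional moment equations along a filtration, the latter having bounded circuit imbalance. For every other $A$, multipliers fail to exist for a residual set of linear objectives and strictly feasible integrable bounds. We also show that the conditional systems of bounded imbalance are exactly those with uniformly bounded multipliers in the absence of any constraint qualification. Equivalently, they are the systems for which Hoffman's error bound holds uniformly over the pointwise bounds.

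**Key words.** Strong conical hull intersection property – partially finite programming – strong duality – Hoffman bound – conditional moments – multistage stochastic programming

*Mathematics Subject Classification:* 90C25, 90C48, 90C15, 46E30, 05B35

## 1. Introduction

Let $\mu$ be a probability measure on a standard Borel space $\Omega$. We study the convex program

$$(P_f)\qquad \min\{f(x)\mid x\in C,\ Ax=b\},\qquad C=[l,u]:=\{x\in L^1\mid l\le x\le u\}.$$

Here $f:L^1\to\mathbb R$ is continuous and convex, the bounds $l,u$ are measurable and may be infinite, and $A$ is a bounded linear map with closed range from $L^1$ into a Banach space $Y$. Every closed affine subspace of $L^1$ can be described by such equations. We call $C$ a *box*, and we call $x_0$ a *Slater point* if $Ax_0=b$ and $l<x_0<u$ almost everywhere. A Slater point is usually not an interior point of $C$.

Jeyakumar [17] showed that a sharpened form of the strong CHIP of Deutsch, Li and Ward [7] is the weakest constraint qualification for convex programming. For $(P_f)$ the two forms coincide. This leaves the question of which equations have the property. For partially finite programs, where $A$ has finite rank, a Slater point suffices by the theorem of Borwein and Lewis [3]; see also [25]. For infinitely many equations, Borwein [2] gave examples in which the dual formulae fail, and extensions of the quasi-interior condition use supplementary hypotheses (see [4]).

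We identify all the maps $A$ for which a Slater point always suffices. The answer involves equations of the form

$$\mathbb E[a_kx\mid\mathcal G_k]=b_k,\quad k=1,\dots,d,\qquad \mathcal G_1\subset\dots\subset\mathcal G_d,\quad a_k\in L^\infty. \tag{1.1}$$

Such a system is called *balanced* if the nonzero entries of its minimal finitely supported homogeneous solutions have uniformly bounded ratios. This holds automatically if the $a_k$ take finitely many values. Our main results are the following.

- Multipliers exist for all feasible boxes, with a uniform bound, if and only if $Ax=b$ is equivalent to a balanced system (1.1) (Theorem 3.1). The same theorem shows that a weak\* closed subspace of $L^\infty$ satisfies Hoffman's bound [16] uniformly over boxes only if it is the set of outputs $\sum_k a_k\varphi_k$ of finitely many nonanticipative decisions $\varphi_k$. Thus the error bound forces the multistage model of stochastic programming [23].
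- A Slater point guarantees multipliers for all boxes if and only if $Ax=b$ is equivalent to a balanced system together with finitely many arbitrary moment equations. Otherwise multipliers generically do not exist (Theorem 4.1).

No filtration and no finiteness are assumed in either theorem. Both are consequences of the existence of multipliers. The necessity statements use two-sided bounds, and we make no such claim when only the constraint $x\ge0$ is tested.

The closest structural results that we know concern finite matrices. The connection between Hoffman constants and circuit imbalance is surveyed in [12]. Matroids with short circuits have tree decompositions of bounded depth [8, 18], and this underlies the characterization of matrices with bounded Graver bases in [5]. We borrow from that literature the contraction of a longest circuit, based on a lemma of Seymour [9]. Related uniformity conditions in $\ell^2$ have been studied for frames and weighted projections [1, 6]. In $L^1$ there is initially no matrix, and a subspace need not contain any element of minimal support. We have to produce the circuits, contract them measurably and, for the second theorem, pass from sets of small measure to the whole space.

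Section 2 fixes notation and records the results that we quote. Section 3 treats bounded multipliers. Section 4 characterizes the validity of the Slater condition and applies the result to martingale, marginal and trigonometric constraints.

## 2. Preliminaries

All spaces are real, and $\langle y,x\rangle=\int yx\,d\mu$. We write $d(x,D)$ for the distance to a set $D$, $\sigma_D$ for its support function and $D^o$ for its polar cone. Put

$$K:=C\cap A^{-1}(b),\qquad M:=\ker A,\qquad N:=M^\perp=A^*Y^*\subset L^\infty .$$

The pair $\{C,A^{-1}(b)\}$ has the *strong CHIP* if $(K-x)^o=(C-x)^o+N$ for every $x\in K$. After translating by a feasible point we may suppose that $b=0$ and $l\le0\le u$. Boxes with integrable bounds are weakly compact. For Fenchel duality and Ekeland's principle see [26].

Let $R$ be a linear space of finitely supported functions on a set. Its elements are called *relations*. A *circuit* is a nonzero relation of minimal support, and we use the same word for its support. A circuit $g$ is *$\kappa$-balanced* if

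$$\sum_s|g(s)|\le\kappa|g(t)|\quad\text{whenever } g(t)\ne0 .$$

A function $g$ *conforms* to $m$ if $gm>0$ wherever $g\neq0$. The space $R|_X$ of restrictions of relations to a set $X$ is the *contraction* of $R$ onto $X$. The following facts are standard [12, 20].

**(M1)** Every relation is a sum of circuits conforming to it.

**(M2)** Being equal or lying in a common circuit is an equivalence relation. Its classes are the *components*, and $R$ is *connected* if there is only one. If $X$ is a union of components, then $R|_X$ consists of the relations supported in $X$.

**(M3)** Every circuit of $R|_X$ is the restriction of a circuit of $R$. Hence each component of $R|_X$ lies in a component of $R$.

**Lemma 2.1** (Seymour; see [8, 9]). *Let $R$ be connected, and let $Q$ be a circuit of the largest size $n\ge2$. If $X\cap Q=\emptyset$, then every circuit of $R|_X$ has fewer than $n$ points.*

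The cited result concerns finite matroids. It applies here because every finite set lies in a finite set on which the relations form a connected space.

We also use three classical theorems.

- *Richter* [22]. The integral of an integrable $\mathbb R^r$-valued function with respect to a finite positive measure is a nonnegative combination of finitely many of its values, taken in any prescribed conull set.
- *Arsenin–Kunugui* [19, Theorem 18.18]. A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a Borel selection.
- *Choquet* [21]. Each point of a metrizable compact convex set is the barycentre of a probability measure on the extreme points. An extreme point is the barycentre only of its Dirac measure.

## 3. Strong CHIP and Bounded Multipliers

We first prove that balanced systems satisfy Hoffman's bound, and then that no other systems do.

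**Definition 3.1.** A *multistage system* consists of Borel maps $\xi_1,\dots,\xi_d$ from $\Omega$ into Polish spaces and bounded Borel functions $a_1,\dots,a_d$, where $d\geq0$. With $\mathcal G_k=\sigma(\xi_1,\dots,\xi_k)$, its *solution space* is

$$L=\{x\in L^1\mid \mathbb E[a_kx\mid\mathcal G_k]=0,\ k=1,\dots,d\}.$$

Its *relations* are the finitely supported functions $g$ for which, for each $k$, the sum of $a_kg$ over every fibre of $(\xi_1,\dots,\xi_k)$ is zero. The system is *balanced* if, for some $\kappa\ge1$, all circuits supported in some conull set are $\kappa$-balanced.

*Example 3.1.* Every circuit $g$ of a multistage system has at most $2^d$ points. Indeed, $g$ lies in one fibre of $\xi_1$, where it is a conforming sum of circuits of the last $d-1$ equations. One of these circuits, or a nonzero combination of two of them, also satisfies the first equation. The bound follows by induction.

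If the $a_k$ take finitely many values, only finitely many matrices can therefore determine circuits. So the system is balanced, whatever the maps $\xi_k$ are.

**Proposition 3.1.** *Let $m$ belong to the solution space of a multistage system, let $\Omega'$ be a conull Borel set, and let $h:\Omega\to\mathbb R^r$ be bounded and Borel. Then there is a relation $g$, supported in $\Omega'$ and conforming to $m$, such that $\sum_t h(t)g(t)=\int hm\,d\mu$.*

*Proof.* Restrict to $\Omega'\cap\{m\ne0\}$ and absorb the sign of $m$ into $h$ and the $a_k$. It is then enough to prove the following statement. If a finite positive measure $\rho$ annihilates $a_k\varphi(\xi_1,\dots,\xi_k)$ for all $k$ and all bounded Borel $\varphi$, then $\int h\,d\rho=\sum hg$ for some relation $g\geq0$.

For $d=0$ this is Richter's theorem. For $d>0$, disintegrate $\rho$ over $\xi_1$ into measures $\rho_\theta$. Testing against countably many functions $\varphi$ shows that, for almost every $\theta$, the measure $\rho_\theta$ satisfies the last $d-1$ equations and $\int a_1\,d\rho_\theta=0$. The induction hypothesis, applied on the fibre to $(h,a_1)$, gives a relation $g_\theta\ge0$ of the whole system with $\sum hg_\theta=\int h\,d\rho_\theta$. Now apply Richter's theorem to $\theta\mapsto\int h\,d\rho_\theta$. □

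**Proposition 3.2.** *Let $L$ be the solution space of a balanced system with constant $\kappa$. Then*

$$d(m,L\cap C)\le\kappa\, d(m,C)\quad(m\in L),\qquad d(y,L^\perp\cap D)\le\kappa\, d(y,D)\quad(y\in L^\perp)$$

*for all boxes $C\subset L^1$ meeting $L$ and all boxes $D\subset L^\infty$ meeting $L^\perp$.*

*Proof.* Consider the functions in $L^\infty$ that have a version annihilating all relations supported in some conull set. They form a subspace whose unit ball is closed in $L^2$, and hence weak\* closed. By the Krein–Šmulian theorem the subspace is weak\* closed. It contains all functions $a_k\varphi(\xi_1,\dots,\xi_k)$, so it contains $L^\perp$. Below we apply Proposition 3.1 in a conull set on which the circuits are $\kappa$-balanced, the given $y\in L^\perp$ annihilates all relations, and the relevant inequalities hold everywhere.

We claim that

$$\|z\|_\infty\le\kappa\, d(z,L^\perp)\quad\text{if } z\in L^\infty \text{ conforms to some } m\in L. \tag{3.1}$$

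Let $y\in L^\perp$ and $e=\|z-y\|_\infty$, and suppose that $U=\{|z|>\kappa e\}$ is not null. Proposition 3.1 with $h=1_U\operatorname{sign}m$, followed by (M1), gives a circuit $g$ that conforms to $m$ and contains a point $t\in U$. Then

$$|z(t)g(t)|\le\sum zg=\sum(z-y)g\le\kappa e|g(t)|,$$

a contradiction. This proves (3.1).

For the first estimate, suppose initially that $l<0<u$, and put $\psi=d(\cdot,C)$. Let $H>\kappa$. Ekeland's principle on $L$ gives $m'\in L$ and $z\in\partial\psi(m')$ with $\|m-m'\|_1\le H\psi(m)$ and $d(z,L^\perp)\le1/H$. Since $\psi(x)=\int\big((x-u)^++(l-x)^+\big)d\mu$, the function $z$ conforms to $m'$, and $\|z\|_\infty=1$ unless $m'\in C$. So $m'\in C$ by (3.1).

For a general box, translate so that $l\le0\le u$ and apply the preceding case to

$$[\max(l,-|m|)-1/j,\ \min(u,|m|)+1/j]$$

with $H=\kappa+1/j$. A weak cluster point of the resulting elements gives the estimate.

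For the second estimate, translate so that $D$ has bounds $l\le0\le u$. Put $e=d(y,D)$, $l'=\max(l,y-\kappa e)$ and $u'=\min(u,y+\kappa e)$. The box with bounds $l',u'$ is nonempty and weak\* compact. Suppose that it misses $L^\perp$. Then there is $m\in L$ with $\int hm\,d\mu<0$, where $h=u'$ on $\{m>0\}$ and $h=l'$ elsewhere. Hence $\sum hg<0$ for some circuit $g$ conforming to $m$.

If $h$ equals the corresponding original bound, $u$ or $l$, at every point of $g$, then $\sum hg\ge0$. Otherwise $(h-y)(t)g(t)=\kappa e|g(t)|$ at some point $t$ of $g$, while $(h-y)g\ge-e|g|$ everywhere. Again $\sum hg=\sum(h-y)g\ge0$. This contradiction completes the proof. □

The converse rests on the following property.

**Definition 3.2.** The space $N$ has the *$\kappa$-extension property across* a measurable set $Z$ if each $y\in N$ agrees outside $Z$ with some $y'\in N$ satisfying $\|y'\|_\infty\le\kappa\|1_{Z^c}y\|_\infty$.

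In order to evaluate functions at points, we pass to a compact model.

**Proposition 3.3.** *Suppose that $N$ has the $\kappa_0$-extension property across all sets of measure less than $\delta$, and put $\kappa=\kappa_0+1$. Up to null sets, $\Omega$ can be identified with a zero-dimensional compact metric space $T$ on which $\mu$ has full support, in such a way that some closed subspace $V\subset C(T)\cap N$ has the following properties. Its unit ball is weak\* dense in that of $N$, and*

**(E)** *for each open $O\subset T$ with $\mu(O)<\delta$ and each $y\in V$, there is $y'\in V$ with $y'=y$ outside $O$ and $\|y'\|_\infty\le\kappa\sup_{T\setminus O}|y|$.*

*Any prescribed countable subset of $L^\infty$ can be included in $C(T)$, and any prescribed countable subset of $N$ in $V$.*

*Proof.* By successive enlargement, choose a countable generating algebra $\mathcal A$ of Borel sets and a countable rational subspace $\mathcal N\subset N$ such that:

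- $\mathcal N$ contains a weak\* dense subset of the unit ball of $N$ and the prescribed elements of $N$;
- $\mathcal A$ contains the sets $\{y>r\}$, $r\in\mathbb Q$, for $y\in\mathcal N$ and for the prescribed $y\in L^\infty$;
- $\mathcal N$ contains a $\kappa_0$-extension of each of its elements across each $Z\in\mathcal A$ with $\mu(Z)<\delta$.

Let $T$ be the Stone space of $\mathcal A$ modulo null sets. A conull part of $\Omega$ has a natural Borel injection into $T$, and the elements of $\mathcal N$ become continuous functions. Let $V$ be the norm closure of $\mathcal N$.

To prove (E), put $s=\sup_{T\setminus O}|y|$, with $\sup\emptyset=0$. If $s=0$, take $y'=0$. Otherwise let $\eta>0$. Choose a clopen set $Z$ with $\{|y|\ge s+\eta\}\subset Z\subset O$, and $y_1\in\mathcal N$ with $\|y-y_1\|_\infty<\eta$. If $y_1'$ extends $y_1$ across $Z$, then $y'=y-y_1+y_1'$ agrees with $y$ outside $O$ and has norm at most $\eta+\kappa_0(s+2\eta)$. Take $\eta$ small. □

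For a closed subspace $W\subset C(T)$, let $W^\perp$ be its annihilator among the signed measures. The *relations of $W$* are the finitely supported elements of $W^\perp$.

**Definition 3.3.** The space $W$ is *$\kappa$-regular* if its circuits are $\kappa$-balanced and every nonzero extreme point of the unit ball of $W^\perp$ is a circuit.

If $W$ is regular, Choquet's theorem represents each $\nu\in W^\perp$ of norm one as an average of circuits of norm one. The representing identity extends from continuous to bounded Borel functions. Applying it also to the sign of $\nu$, we obtain two facts.

**(R1)** A bounded Borel function that annihilates the circuits of $W$ annihilates $W^\perp$.

**(R2)** If $\nu$ is concentrated on a Borel set, then so are almost all the representing circuits.

The next proof starts from the density criterion for extreme measures of Douglas [10].

**Proposition 3.4.** *If a closed subspace $W\subset C(T)$ satisfies* (E) *for all open sets, then it is $(\kappa+1)$-regular.*

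*Proof.* Let $\nu\neq0$ be an extreme point of the unit ball of $W^\perp$, and let $\varsigma=d\nu/d|\nu|$. Suppose that $\theta$ is bounded and $\theta\nu\in W^\perp$. For small $\eta$, the measures $\big(1\pm\eta(\theta-\int\theta\,d|\nu|)\big)\nu$ belong to the unit ball, so $\theta$ is constant. By the Hahn–Banach theorem, $W$ is dense in $\{h\in L^1(|\nu|)\mid\int h\,d\nu=0\}$.

Let $U$ be a Borel set with $0<p:=|\nu|(U)<1$. Choose $y_j\in W$ converging in $L^1(|\nu|)$ to the function that equals $\varsigma$ outside $U$ and $-\varsigma(1-p)/p$ on $U$. Extend $y_j$ across $O_j=\{|y_j|>1+\eta\}$ to obtain $y_j'\in W$ with $\|y_j'\|_\infty\le\kappa(1+\eta)$.

Since $|\nu|(O_j\setminus U)\to0$, we have $\int_{U^c}y_j'\,d\nu\to1-p$. But $\int y_j'\,d\nu=0$, so $1-p\le\kappa(1+\eta)p$. Letting $\eta\to0$ gives $p\ge1/(\kappa+1)$.

Thus $\nu$ is finitely supported, and each of its atoms has modulus at least $1/(\kappa+1)$. It is a circuit by (M1). Finally, every circuit of norm one is an extreme point, so all circuits are $(\kappa+1)$-balanced. □

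We now construct a measurable basis arranged in a forest. The symbol $*$ denotes an extra isolated point.

**Proposition 3.5.** *Let the circuits of a closed subspace $W\subset C(T)$ have at most $n$ points, where $n\geq1$, and put $d=1+n(n-1)/2$. Then there are Borel maps $\xi_1,\dots,\xi_d:T\to T\cup\{*\}$ with the following properties.*

*(a) The set $B$ of their values other than $*$ contains no circuit. On $W$, evaluation at $t$ is a linear combination of the evaluations at the points $\xi_k(t)\neq*$.*

*(b) If $\xi_k(s)=\xi_j(t)\ne*$, then $k=j$ and $\xi_i(s)=\xi_i(t)$ for all $i\le k$.*

*(c) The points $\xi_k(t)\ne*$ lie in the component of $t$, and the first of them depends only on that component.*

*Proof.* Take a dense sequence $(y_j)$ in the unit ball of $W$, and put $c(t)=(2^{-j}y_j(t))_j\in\ell^2$. The relations are the finite linear dependences among the vectors $c(t)$. We prove the assertion by induction on $n$, for every Borel map $c:T\to\ell^2$ such that

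$$\text{each component is }\sigma\text{-compact, and } c \text{ is continuous on it.}\tag{3.2}$$

The tuples that enumerate circuits are described by the vanishing and nonvanishing of Gram determinants, so they form a Borel set. Those lying in a $\sigma$-compact set on which $c$ is continuous form a $\sigma$-compact set. In particular, the initial map satisfies (3.2).

If $n=1$, put $\xi_1(t)=t$ when $c(t)\neq0$, and $\xi_1(t)=*$ otherwise.

Let $n\ge2$. We first select, in a Borel way, one circuit of size $n$ in each component that has one. By the Arsenin–Kunugui theorem, lying in the same component is a Borel relation. Let $(G_j)$ be a countable base for the space of $(n-1)$-dimensional subspaces of $\ell^2$, metrized by the distance between orthogonal projections. Define $\zeta(t)\in\{0,1\}^{\mathbb N}$ by setting $\zeta_j(t)=1$ exactly when the component of $t$ contains a circuit $Q$ of size $n$ with $\operatorname{span}c(Q)\in G_j$. By the same theorem, $\zeta$ is Borel.

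By Lemma 2.1, the spans of two circuits of size $n$ in one component have a nonzero intersection. Suppose that $\zeta(s)=\zeta(t)\ne0$, and let $Q,Q'$ be circuits of size $n$ in the components of $s,t$. Then $\operatorname{span}c(Q')$ is a limit of subspaces that meet $\operatorname{span}c(Q)$ nontrivially. By compactness of the unit sphere of $\operatorname{span}c(Q)$, it meets that span nontrivially too. The spans of distinct components are linearly independent, so $s$ and $t$ lie in the same component.

Consequently the Borel set of pairs $(\zeta(Q_1),Q)$, where $Q=(Q_1,\dots,Q_n)$ enumerates a circuit, has $\sigma$-compact sections. A Borel selection, composed with $\zeta$, gives the required circuit $Q(t)$.

Put $\xi_k(t)=Q_k(t)$ for $k<n$, and let $c'(t)$ be the orthogonal projection of $c(t)$ onto the orthogonal complement of $\operatorname{span}c(Q(t))$. On components without a circuit of size $n$, put $\xi_k=*$ for $k<n$ and $c'=c$. Each $c'(t)$ stays in the span of its old component. Hence the relations of $c'$ split over the old components, and $c'$ satisfies (3.2). By Lemma 2.1, its circuits have at most $n-1$ points.

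Append the maps that the induction hypothesis gives for $c'$. Their values are independent for $c'$, whereas $c'$ vanishes on the selected circuits, and any $n-1$ points of a selected circuit form a basis of its span. This gives (a). Properties (b) and (c) follow because the new components lie in the old ones, on which $\xi_1,\dots,\xi_{n-1}$ are constant, and because components without a selected circuit are unchanged. □

**Proposition 3.6.** *Let $W$ be $\kappa$-regular. Then $L=\{x\in L^1\mid x\perp W\}$ is the solution space of a balanced system with at most $\kappa^2$ equations. For bounded Borel $h$, the formula*

$$\Pi h(t)=\sum_ka_k(t)h(\xi_k(t)),\qquad h(*):=0,$$

*defines a function that annihilates $W^\perp$ and satisfies $\sup|\Pi h|\le\kappa\sup|h|$. Moreover, $h(t)-\Pi h(t)=g_t(h)$ for a relation $g_t$ of $W$ that does not depend on $h$.*

*Proof.* Apply Proposition 3.5 with $n=\lfloor\kappa\rfloor$. Let $a_k(t)$ be the unique coefficients in (a), with $a_k(t)=0$ if $\xi_k(t)=*$. They are Borel functions. The relation $g_t=\delta_t-\sum_ka_k(t)\delta_{\xi_k(t)}$, where $\delta_t$ is the unit mass at $t$, is zero for $t\in B$ and is a circuit otherwise. Hence $\sum_k|a_k|\le\kappa$.

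A finitely supported $g$ annihilates $W$ exactly when its coefficient at each point of $B$ vanishes. By (b), these coefficients are the fibre sums of Definition 3.1. So the system $(\xi_k,a_k)$ has the same relations as $W$, and it is balanced.

By (R1), all functions $a_k\varphi(\xi_1,\dots,\xi_k)$, and in particular all functions $\Pi h$, annihilate $W^\perp$. Conversely, each $y\in W$ equals $\Pi y$. Therefore the solution space is $L$. □

**Theorem 3.1.** *Let $A:L^1\to Y$ be bounded and linear with closed range. The following assertions are equivalent.*

*(1) There is $H$ such that, for every $b$, every box $C$, every $x\in K$ and every $v\in(K-x)^o$, some $\lambda\in Y^*$ satisfies*

$$v-A^*\lambda\in(C-x)^o,\qquad\|v-A^*\lambda\|_\infty\le H\|v\|_\infty .$$

*(2) There is $H$ such that $d(m,M\cap C)\le H\,d(m,C)$ for all $m\in M$ and all boxes $C\subset L^1$ meeting $M$.*

*(3) There is $H$ such that $d(y,N\cap D)\le H\,d(y,D)$ for all $y\in N$ and all boxes $D\subset L^\infty$ meeting $N$.*

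*(4) $M$ is the solution space of a balanced multistage system.*

*If one of (1)–(3) holds with $H\ge1$, the system can be chosen with $d\le(H+2)^2$ and*

$$N=\Big\{\sum_{k=1}^da_k\varphi_k\ \Big|\ \varphi_k\in L^\infty(\mathcal G_k)\Big\}.\tag{3.3}$$

*Proof.* [(4) ⟹ (2), (3)]. This is Proposition 3.2.

[(2) ⟹ (1)]. Take $b=0$, and let $\sigma_K(v)<\infty$. By (2), $\langle v,m\rangle-H\|v\|_\infty d(m,C)\le\sigma_K(v)$ for all $m\in M$. Fenchel duality gives

$$z\in v+N\quad\text{with}\quad\|z\|_\infty\le H\|v\|_\infty,\quad\sigma_C(z)=\sigma_K(v).\tag{3.4}$$

If $v\in(K-x)^o$, then $\sigma_C(z)=\langle v,x\rangle=\langle z,x\rangle$, so $z\in(C-x)^o$.

[(1) or (3) ⟹ (4)]. We may take $H\geq1$. Let $Z$ be measurable and $y\in N$. Under (1), take $C=\{x\mid x=0\text{ on }Z\}$, $b=0$, $x=0$ and $v=1_{Z^c}y$. Then $A^*\lambda$ is an $H$-extension of $y$ across $Z$. Under (3), subtract from $y$ a nearest element of $N$ vanishing outside $Z$, which exists by weak\* compactness. This again gives an $H$-extension.

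Apply Proposition 3.3 with $\delta=2$. By Proposition 3.4, the space $V$ is $(H+2)$-regular. Since $V$ is weak\* dense in $N$, Proposition 3.6 gives (4).

Finally, the sums in (3.3) with all $\|\varphi_k\|_\infty\le1$ form a weak\* compact subset of $N$. This subset contains the unit ball of $V$, and hence that of $N$. □

**Corollary 3.1.** *Under the conditions of Theorem 3.1, $N$ is complemented in $L^\infty$.*

*Proof.* For each finite-dimensional $E\subset L^\infty$, choose a model with $E\subset C(T)$ and $E\cap N\subset V$. Proposition 3.6 gives a linear map $E\to N$ of norm at most $H+2$ that fixes $E\cap N$. Take the pointwise weak\* limit along an ultrafilter refining the order filter of these subspaces. □

## 4. Necessary and Sufficient Conditions for Strong Duality under the Slater Condition

We now drop the bound on the multipliers and ask for their existence only in the presence of a Slater point. Let

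$$\mathcal P=L^\infty\times L^1_+\times L^1_+,$$

with the maximum of the three norm distances. This is a complete metric space. A point $(v,p,q)\in\mathcal P$ determines the linear program

$$\max\{\langle v,x\rangle\mid Ax=0,\ -p\le x\le q\},\tag{4.1}$$

whose maximum is attained. A *multiplier* for (4.1) is a function $z=v-A^*\lambda$ for which $\sigma_{[-p,q]}(z)$ equals the optimal value.

The data with $p,q>0$ almost everywhere form a residual set, because the sets $\{p\mid\mu(p=0)<1/j\}$ are open and dense in $L^1_+$. For these data, $0$ is a Slater point.

**Proposition 4.1.** *If (4.1) has a multiplier for a nonmeagre set of data, then there are $\kappa_0,\delta>0$ such that $N$ has the $\kappa_0$-extension property across every set of measure less than $\delta$.*

*Proof.* Let $\mathcal P_k$ be the set of data having a multiplier of norm at most $k$. We check that it is closed. Suppose that $(v_j,p_j,q_j)\to(v,p,q)$, with multipliers $z_j$ of norm at most $k$ and maximizers $x_j$. The $x_j$ are uniformly integrable. Along a subsequence, $x_j$ converges weakly to some $x\in M\cap[-p,q]$, and $z_j$ converges weak\* to some $z\in v+N$. Then

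$$\sigma_{[-p,q]}(z)\le\liminf_j\sigma_{[-p_j,q_j]}(z_j)=\lim_j\langle v_j,x_j\rangle=\langle v,x\rangle,$$

so $z$ is a multiplier.

By hypothesis, some $\mathcal P_k$ therefore contains a closed ball, with centre $(v_0,p_0,q_0)$ and radius $\rho>0$. Choose $\delta$ so that $\int_Z(p_0+q_0)\,d\mu<\rho/2$ whenever $\mu(Z)<\delta$. Fix such a set $Z$ and an element $m\in M$ with $\|m\|_1<\rho/4$. Put

$$C_1=1_{Z^c}\,[-p_0-|m|,\ q_0+|m|],\qquad C_2=C_1-1_{Z^c}m .$$

Both boxes contain $0$, and their bounds are within $\rho$ of $-p_0$ and $q_0$. For $\|v-v_0\|_\infty\le\rho$, the corresponding optimal values are thus

$$\gamma_i(v)=\min\{\sigma_{C_i}(z)\mid z\in v+N,\ \|z\|_\infty\le k\}.$$

For $z\in v+N$ we have $\sigma_{C_2}(z)=\sigma_{C_1}(z)-\langle v,m\rangle+\langle z,1_Zm\rangle$. Hence

$$|\gamma_2(v)-\gamma_1(v)+\langle v,m\rangle|\le k\|1_Zm\|_1.\tag{4.2}$$

Let $y\in N$ and $w=1_{Z^c}y$. Since $w$ annihilates $M\cap C_i$, adding a multiple of $w$ to $v$ does not change $\gamma_i(v)$. Apply (4.2) at $v_0$ and at $v_0$ plus such a multiple, and subtract. By homogeneity,

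$$|\langle w,m\rangle|\le(2k/\rho)\|w\|_\infty\|1_Zm\|_1\qquad(m\in M).$$

The Hahn–Banach theorem gives $z$, supported in $Z$, with $\|z\|_\infty\le(2k/\rho)\|w\|_\infty$ and $w-z\in N$. The function $w-z$ is the required extension. □

In the next four lemmas, $T,V,\kappa,\delta$ are as in Proposition 3.3. We shall find a regular subspace of finite codimension in $V$. Put

$$n=\lfloor\kappa+1\rfloor,\qquad\varepsilon=\delta/2^{n+1}.$$

For an open set $O$ with $\mu(O)<\delta$, let $W_O=\{y\in V\mid y=0\text{ outside }O\}$. This space satisfies (E) for every open set $O_1$, as one sees by extending across $O\cap O_1$. By Proposition 3.4 it is $(\kappa+1)$-regular, so its circuits have at most $n$ points. Extending across clopen sets that lie between $\{|y|\ge\eta\}$ and $O$ also shows that

$$W_O=\operatorname{cl}\bigcup\{W_Z\mid Z\subset O\text{ clopen}\}.\tag{4.3}$$

Let $R(O)$ be the space of relations of $W_O$ supported in $O$.

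**Lemma 4.1.** *If $O\subset O'$ are open and $\mu(O')<\delta$, then $R(O)=R(O')|_O$.*

*Proof.* The inclusion $\supset$ is immediate. Let $g\in R(O)$ and $y\in W_{O'}$. If $y'$ extends $y$ across $O$, then $y-y'\in W_O$, so

$$|g(y)|=|g(y')|\le\kappa\|g\|\sup_{T\setminus O}|y|.$$

Hence there is a measure $\nu$ on $T\setminus O$ with $g+\nu\in W_{O'}^\perp$. By (R2), $g+\nu$ is an integral of circuits of $W_{O'}$ supported in $\operatorname{supp}g\cup(T\setminus O)$. Their restrictions to $O$ span a finite-dimensional space, which therefore contains $g$. □

For a Borel set $X$ with $\mu(X)<\delta$, define $R(X)=R(O)|_X$, where $O\supset X$ is open and $\mu(O)<\delta$. By Lemma 4.1 this does not depend on $O$, and

$$R(X)=R(X')|_X\qquad(X\subset X',\ \mu(X')<\delta).\tag{4.4}$$

Call $X$ *linked* if $R(X)$ is connected. By (M3), the union of two intersecting linked sets is linked, provided that its measure is less than $\delta$.

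**Lemma 4.2.** *There is a finite set $F\subset T$ that meets every linked set $X$ with $\varepsilon/2\le\mu(X)<2\varepsilon$.*

*Proof.* We prove the following statement for $k=1,\dots,n$. Let $\mathcal X$ be a family of such linked sets. If every linked union of at most $2^k$ members has circuits of size at most $k$, then some finite set meets every member. The case $k=n$ is the lemma. All the unions concerned have measure less than $\delta$.

For $k=1$, each member is a single point of mass at least $\varepsilon/2$, so $\mathcal X$ is finite.

Let $k\ge2$. Consider the linked unions of at most $2^{k-1}$ members that have a circuit of size $k$. Choose a maximal disjoint family $U_1,\dots,U_r$ of them; here $r\le2/\varepsilon$. Choose a circuit $Q_i$ of size $k$ in $R(U_i)$, and let $\mathcal X'$ consist of the members of $\mathcal X$ that miss all the $Q_i$.

Suppose that a linked union $U$ of at most $2^{k-1}$ members of $\mathcal X'$ has a circuit of size $k$. Then $U$ meets some $U_i$. So $U\cup U_i$ is linked, and its circuits have size at most $k$. By (M3), $Q_i$ is one of them. Since $U\cap Q_i=\emptyset$, Lemma 2.1 and (4.4) show that all circuits of $R(U)$ have size less than $k$, a contradiction.

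The induction hypothesis therefore applies to $\mathcal X'$. Add the points of the $Q_i$ to the finite set that it provides. □

Enlarge $F$ to contain all points of mass at least $\varepsilon/2$. Call an open set $O$ *admissible* if $O\cap F=\emptyset$ and $\mu(O)<\varepsilon$. Let $W$ be the closed span of the spaces $W_O$ with $O$ admissible. By (4.3), it is enough to use the countably many admissible clopen sets.

**Lemma 4.3.** *The space $W$ is $(\kappa+1)$-regular.*

*Proof.* Consider the equivalence relation generated by the components of the spaces $R(Z)$, where $Z$ is admissible and clopen. Points of $F$ form singleton classes, and $W$ vanishes there.

Let $X$ be the class of a point $t\notin F$. List the admissible clopen sets as $Z_0,Z_1,\dots$, each occurring infinitely often. Put $X_0=\{t\}$, and obtain $X_{j+1}$ by adjoining to $X_j$ the components of $R(Z_j)$ that meet it. These sets are $\sigma$-compact and miss $F$.

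Suppose that $X_j$ is linked and $\mu(X_j)<\varepsilon/2$. Then $\mu(X_{j+1})<3\varepsilon/2$, and $X_{j+1}$ is linked by (M3). Lemma 4.2 now gives $\mu(X_{j+1})<\varepsilon/2$. It follows that $X=\bigcup_jX_j$ is linked and that $\mu(X)\le\varepsilon/2$. Choose an admissible open set $O\supset X$.

By (4.3), each circuit of $R(O)$ is a circuit of $R(Z)$ for some clopen $Z\subset O$. Thus $X$ is a union of components of $R(O)$, and $R(X)$ consists of the relations of $W_O$ supported in $X$. Likewise, for each admissible clopen $Z$, the space $R(X\cap Z)$ consists of relations of $W_Z$. By (4.4), every element of $R(X)$ therefore annihilates all these $W_Z$, and hence $W$. Since $W_O\subset W$, we conclude that

$$W\text{ and }W_O\text{ have the same relations supported in }X.\tag{4.5}$$

Let $S$ be a Borel union of classes, and let $y\in W_Z$ with $Z$ admissible and clopen. The function $1_Sy$ annihilates the circuits of $W_Z$. So (R1) gives

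$$\nu\in W^\perp\ \Longrightarrow\ 1_S\nu\in W^\perp.\tag{4.6}$$

By (4.5) and (4.6), the classes are exactly the components of $W$, and the circuits of $W$ are $(\kappa+1)$-balanced.

It remains to identify the extreme points, which we do by de Branges' method [11]. Let $\nu\ne0$ be an extreme point of the unit ball of $W^\perp$. By (4.6), $|\nu|(S)\in\{0,1\}$ for every Borel union $S$ of classes. Send $t$ to the first point $\xi_k(t)\neq*$ given by Proposition 3.5, or to itself if there is none. This is a Borel map whose fibres are the classes. Hence $\nu$ is concentrated on one class $X$.

If $X\subset F$, then $\nu$ is a one-point circuit. Otherwise (R2) represents $\nu$ as an average of norm-one circuits of $W_O$ supported in $X$. These lie in $W^\perp$ by (4.5), so $\nu$ is one of them. □

The last step is a relative form of Grothendieck's theorem [14] that a closed subspace of $L^2$ contained in $L^\infty$ is finite-dimensional.

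**Lemma 4.4.** *The space $V/W$ is finite-dimensional.*

*Proof.* The space $V_F=\{y\in V\mid y=0\text{ on }F\}$ contains $W$ and has finite codimension in $V$. For $0\ne y\in V_F$, the set $\{|y|>2\|y\|_1/\varepsilon\}$ is admissible. Extension across it shows that the uniform distance from $y$ to $W$ is at most $(2\kappa/\varepsilon)\|y\|_1$. Apply this to each element of $y+W$. Writing $d_p$ for distance in $L^p$, we obtain

$$d_1(y,W)\le d_2(y,W)\le d_\infty(y,W)\le(2\kappa/\varepsilon)\,d_1(y,W).\tag{4.7}$$

Thus $V_F/W$ is isomorphic to a Hilbert space. Suppose that it is infinite-dimensional. Then there is a bounded sequence $(y_j)$ in $V_F$ whose classes have norm one and converge weakly to zero.

Let $\Pi$ and $g_t$ be given by Proposition 3.6 for $W$. Then $y_j(t)-\Pi y_j(t)=g_t(y_j)\to0$ for every $t$. By dominated convergence, $\|y_j-\Pi y_j\|_1\to0$. Since $\Pi y_j$ annihilates $W^\perp$, it belongs to the $L^1$-closure of $W$. Hence $d_1(y_j,W)\to0$, which contradicts (4.7). □

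**Theorem 4.1.** *Let $A:L^1\to Y$ be bounded and linear with closed range. The following assertions are equivalent.*

*(1) For every $b$ and every box $C$ admitting a Slater point, $\{C,A^{-1}(b)\}$ has the strong CHIP.*

*(2) For all such $b$ and $C$, and every continuous convex $f:L^1\to\mathbb R$,*

$$\inf(P_f)=\max_{\lambda\in Y^*}\ \inf_{x\in C}\{f(x)+\lambda(b-Ax)\}.$$

*(3) The program (4.1) has a multiplier for a nonmeagre set of data in $\mathcal P$.*

*(4) There are a balanced multistage system and functions $h_1,\dots,h_r\in L^\infty$ such that $Ax=0$ if and only if*

$$\int h_ix\,d\mu=0\quad(i=1,\dots,r),\qquad\mathbb E[a_kx\mid\mathcal G_k]=0\quad(k=1,\dots,d).$$

*Proof.* [(2) ⟹ (1)]. If $v\in(K-x)^o$, apply (2) to $f=-v$. An optimal $\lambda$ satisfies $v+A^*\lambda\in(C-x)^o$.

[(1) ⟹ (3)]. When $p,q>0$, the strong CHIP at a maximizer of (4.1) gives a multiplier.

[(3) ⟹ (4)]. By Proposition 4.1, Proposition 3.3 applies. Lemmas 4.3 and 4.4 give a regular subspace $W$ with $V=W+\operatorname{span}\{h_1,\dots,h_r\}$. Since $M=\{x\in L^1\mid x\perp V\}$, assertion (4) follows from Proposition 3.6.

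[(4) ⟹ (2)]. Translate so that $b=0$ and $l<0<u$. Let $L$ be the solution space of the balanced system, put $D=L\cap C$, and let $\alpha x=(\langle h_i,x\rangle)_i\in\mathbb R^r$. For $m\in L$, Proposition 3.2 gives

$$d(m,jD)\le\kappa\,d(m,jC)\to0\qquad(j\to\infty).$$

So the convex cone generated by $\alpha(D)$ is dense in the finite-dimensional space $\alpha(L)$, and hence equals it. Thus $0$ is interior to $\alpha(D)$ relative to $\alpha(L)$.

By weak duality we may assume that $\inf(P_f)$ is finite. Fenchel duality gives $w\in L^\infty$ with $\inf(P_f)=-f^*(-w)-\sigma_K(w)$. The concave function

$$\beta\mapsto\sup\{\langle w,x\rangle\mid x\in D,\ \alpha x=\beta\}$$

is finite at $0$, which is relatively interior to its domain. It therefore has a supergradient $\tau$ at $0$, and $\sigma_D(w-\alpha^*\tau)=\sigma_K(w)$. Applying (3.4) to $L$, we find $y\in N$ with $\sigma_C(w-y)=\sigma_K(w)$. For every $x\in C$,

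$$f(x)+\langle y,x\rangle\ge-f^*(-w)-\sigma_C(w-y)=\inf(P_f).$$

Choose $\lambda$ with $A^*\lambda=-y$. □

*Example 4.1.* Let $S_1,\dots,S_{d+1}$ be a real process adapted to a filtration $(\mathcal G_k)$, with increments taking finitely many values. The densities of martingale measures that reproduce finitely many prices of bounded claims satisfy

$$\mathbb E[(S_{k+1}-S_k)x\mid\mathcal G_k]=0,\qquad\int x\,d\mu=1,\qquad\int h_ix\,d\mu=\beta_i .$$

By Example 3.1 and Theorem 4.1, strong duality holds under any pointwise bounds that admit a Slater point. The filtration is arbitrary, so the constraint map may have infinite rank.

*Example 4.2.* Let $\Omega=[0,1]^2$ with Lebesgue measure, and let $Ax$ be the pair of marginals of $x$. Partition $[0,1]$ into intervals $J_0,\dots,J_n$ of positive length, where $J_1,\dots,J_n$ have total length $\eta$. Put $y=i-j$ on $J_i\times J_j$. Then $y\in N$, and $Z=\{|y|>1\}$ has measure at most $2\eta$. If $\chi_{ij}$ is the uniform density on $J_i\times J_j$, then

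$$\sum_{j=0}^{n-1}(\chi_{j+1,j}-\chi_{jj})+\chi_{0n}-\chi_{nn}\in M .$$

Testing against this function shows that every extension of $y$ across $Z$ has norm at least $n$. Since $n$ and $\eta$ are arbitrary, Proposition 4.1 shows that multipliers fail to exist for residual data. By Theorem 3.1, either marginal constraint alone has uniformly bounded multipliers.

We finish with the trigonometric moment problem. A set $P\subset\mathbb Z$ is *periodic* if $P+r=P$ for some $r\ge1$; the empty set is allowed.

**Theorem 4.2.** *Let $\Omega=\mathbb R/\mathbb Z$ with Lebesgue measure, let $\Lambda=-\Lambda\subset\mathbb Z$, and let $A$ be the quotient map with kernel $\{x\in L^1\mid\hat x(j)=0,\ j\in\Lambda\}$. The assertions of Theorem 4.1 hold if and only if $\Lambda$ is the union of a periodic set and a finite set.*

*Proof.* For a symmetric set of period $r$, the equations say that the vector $(x(t+i/r))_{0\le i<r}$ lies in a fixed subspace of $\mathbb R^r$ for almost every $t\in[0,1/r)$. They form a multistage system with $\xi_k(t)=rt \bmod 1$ and step functions $a_k$. Example 3.1 and Theorem 4.1 now give sufficiency.

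Conversely, by Theorem 4.1(4) and Corollary 3.1, the space $N=\{y\in L^\infty\mid\hat y=0\text{ outside }\Lambda\}$ is the sum of a complemented subspace and a finite-dimensional one. Hence it is complemented. Complexify a projection onto $N$ and average it over translations, as in Rudin [24]. This shows that deleting the frequencies outside $\Lambda$ is bounded on trigonometric polynomials in the uniform norm. So $1_\Lambda$ is the Fourier transform of a measure. By Helson's theorem [15], a set with this property differs from a periodic set $P$ in finitely many points. Let $r$ be a period of $P$.

Suppose that $P\setminus\Lambda\ne\emptyset$. Let $E\subset M$ be the finite-dimensional space of real trigonometric polynomials with frequencies in $P\setminus\Lambda$, and fix $0\ne m\in E$. Let $Z$ be a nonempty open set invariant under translation by $1/r$. Restriction to $Z$ is injective on $E$, so there is $m_1\in E$ for which $y=1_{Z^c}m+1_Zm_1$ is orthogonal to $E$. The frequencies of $y$ lie in $P$, and hence $y\in N$.

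Any $y'\in N$ that agrees with $y$ outside $Z$ annihilates $m$, so

$$\int_{Z^c}m^2\,d\mu\le\|y'\|_\infty\|m\|_\infty\,\mu(Z).$$

As $\mu(Z)\to0$, this contradicts Proposition 4.1. Therefore $P\subset\Lambda$. □

When $d=0$, the implication (4) ⟹ (2) of Theorem 4.1 is the partially finite duality theorem of [3] for boxes in $L^1$; see [13] for a comparison of the related interiority conditions. The converse shows that, for two-sided bounds in $L^1$, balanced conditional moment equations are the only infinite systems that can be added to that theorem.

## References

1. Antezana, J., Corach, G., Ruiz, M., Stojanoff, D.: Weighted projections and Riesz frames. Linear Algebra Appl. **402**, 367–389 (2005)
2. Borwein, J.M.: On the failure of maximum entropy reconstruction for Fredholm equations and other infinite systems. Math. Program. **61**, 251–261 (1993)
3. Borwein, J.M., Lewis, A.S.: Partially finite convex programming, Part I: Quasi relative interiors and duality theory. Math. Program. **57**, 15–48 (1992)
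4. Boţ, R.I., Csetnek, E.R.: Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements. arXiv:0906.0453
5. Briański, M., Koutecký, M., Král', D., Pekárková, K., Schröder, F.: Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. Math. Program. **208**, 497–531 (2024)
6. Casazza, P.G.: Characterizing Hilbert space frames with the subframe property. Illinois J. Math. **41**, 648–666 (1997)
7. Deutsch, F., Li, W., Ward, J.D.: A dual approach to constrained interpolation from a convex subset of Hilbert space. J. Approx. Theory **90**, 385–414 (1997)
8. DeVos, M., Kwon, O., Oum, S.: Branch-depth: generalizing tree-depth of graphs. European J. Combin. **90**, 103186 (2020)
9. Ding, G., Oporowski, B., Oxley, J.: On infinite antichains of matroids. J. Combin. Theory Ser. B **63**, 21–40 (1995)
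10. Douglas, R.G.: On extremal measures and subspace density. Michigan Math. J. **11**, 243–246 (1964)
11. de Branges, L.: The Stone–Weierstrass theorem. Proc. Amer. Math. Soc. **10**, 822–824 (1959)
12. Ekbatani, F., Natura, B., Végh, L.A.: Circuit imbalance measures and linear programming. arXiv:2108.03616
13. Gowda, M.S., Teboulle, M.: A comparison of constraint qualifications in infinite-dimensional convex programming. SIAM J. Control Optim. **28**, 925–935 (1990)
14. Grothendieck, A.: Sur certains sous-espaces vectoriels de $L^p$. Canad. J. Math. **6**, 158–160 (1954)
15. Helson, H.: Note on harmonic functions. Proc. Amer. Math. Soc. **4**, 686–691 (1953)
16. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
17. Jeyakumar, V.: The strong conical hull intersection property for convex programming. Math. Program. **106**, 81–92 (2006)
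18. Kardoš, F., Král', D., Liebenau, A., Mach, L.: First order convergence of matroids. European J. Combin. **59**, 150–168 (2017)
19. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York, 1995
20. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press, Oxford, 2011
21. Phelps, R.R.: Lectures on Choquet's Theorem, 2nd edn. Springer, Berlin, 2001
22. Richter, H.: Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Bl. Deutsch. Ges. Versicherungsmath. **3**, 147–162 (1957)
23. Rockafellar, R.T., Wets, R.J.-B.: Nonanticipativity and $L^1$-martingales in stochastic optimization problems. Math. Program. Stud. **6**, 170–187 (1976)
24. Rudin, W.: Projections on invariant subspaces. Proc. Amer. Math. Soc. **13**, 429–432 (1962)
25. Wachsmuth, G.: Slater conditions without interior points for programs in Lebesgue spaces with pointwise bounds and finitely many constraints. Preprint, 2022
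26. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge, 2002
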